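# Meeting Every Target in Fair Net-Load Balancing: Budget Factor 3 Is Optimal Unless P = NP

Claude

*Autonomous unpublished manuscript*

## Abstract

A grid operator must reach a curtailment target in every time interval, while fairness limits each node to a curtailment budget. When the curtailment values are discrete, the rounding algorithm of Kuppannagari, Kannan and Prasanna stays within twice the budgets, but it can miss a target completely. We determine how far a polynomial time algorithm must exceed the budgets to meet every target.

Suppose that costs are convex and nondecreasing, and that no strategy uses more than a fraction $\delta\le 1$ of its node's budget. We show that the budget factor $2+\delta$ is achievable and that every smaller factor is NP-hard, even for on/off nodes and with cost ignored. The threshold for unrestricted strategies is therefore 3. If the cost is linear, or the aggregate curtailment cap is implied by the budgets, our algorithm pays at most twice the optimal cost. Improving that factor at the threshold is also NP-hard.

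Finally, we find the whole trade-off in the limit of small strategies, for instances with no lower budgets and an implied cap. Assuming P ≠ NP, cost factor $a$ and budget factor $\beta$ are achievable for some $\delta>0$ if and only if $\beta>2$ and $1/a+1/\beta<1$.

## 1 Introduction

In a grid with high PV penetration, a mismatch between supply and demand is removed by curtailing load or generation. The available actions are often discrete: a building enters a demand response mode, or an installation disconnects some of its modules.

Kuppannagari, Kannan and Prasanna [1, 2] formulated the selection of these actions as an integer program. Each interval has a target, and each node has a budget that protects it from an unfair share of the curtailment. For linear costs, the algorithm of [1] stays within a factor 2 of the optimal cost and of the upper budgets. For quadratic costs, its cost factor is 4.

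These guarantees do not cover the targets. Take one node with values $\{0,3\}$ and budget 3, and one interval with target 1. The linear program curtails 1, and rounding to the nearest value curtails nothing. This limitation is acknowledged in the appendix of [1]. A missed target leaves the grid unbalanced, so one would like to keep the budget factor 2 and also meet the targets.

We show that this is impossible unless P = NP, however small a fixed fraction of the budget each strategy uses. The best budget factor is 3 in general, and it tends to 2 from above as the strategies shrink. We also bound how much cost can be saved by allowing larger violations.

## 2 Related Works

Fair net-load balancing contains scheduling on unrelated machines: a job is an interval whose target can be met by any one eligible node. For that problem, Lenstra, Shmoys and Tardos [3] gave a factor 2 and proved NP-hardness below 3/2. Shmoys and Tardos [4] obtained the same factor at optimal cost. Azar, Panigrahi and Vardi [5] recently excluded every constant factor below 2 under the Almost-Exponential Time Hypothesis. For our problem with $\delta=1$, hardness below 2 also follows directly from Partition. We know of no earlier lower bound above 2.

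Several models let machines share a job. Correa et al. [6] approximate split jobs with setup times within about 2.62. Fotakis, Matuschke and Papadigenopoulos [7] approximate malleable jobs within about 3.15, and Chen [8] showed that this matches the gap of their relaxation. The NP-hardness bound in [6, 7] is $e/(e-1)$.

Other works trade the objective against capacity. Kolliopoulos and Young [9] meet the covering constraints of general covering/packing programs exactly, at logarithmic cost. Pan and Goemans [10] give trade-offs for demand matching that are tight relative to a linear program. Our lower bounds apply to all polynomial time algorithms.

Our proofs build on known tools:

- Knapsack-cover inequalities, the threshold $1/2$ and their use in the ellipsoid method come from Carr et al. [11].
- Rounding along sorted prefixes comes from [4].
- Our second algorithm uses multiplicative weights [12] and the sparse rounding principle of Karp et al. [13].
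- Our reductions use Label Cover [14, 15], long codes [16] and Feige's idea of comparing many provers at once [17]. Their factor 2 is similar in spirit to the hardness of $(2+\varepsilon)$-SAT [18].

## 3 Our Contributions

1. We prove that meeting all targets with a budget factor below $2+\delta$ is NP-hard (Theorem 6.1). This remains true if a sufficiently small constant fraction of each target may be missed.
2. We attain the factor $2+\delta$ while meeting all targets and lower budgets. The cost factor is 2 for linear costs or an implied aggregate cap, and $2+4/\delta$ for other convex nondecreasing costs (Theorem 5.1).
3. We prove that at budget factor $\beta\ge2+\delta$, every cost factor below $(\beta-\delta)/(\beta-\delta-1)$ is NP-hard (Theorem 6.2).
4. We match this curve as $\delta\to0$, for instances with no lower budgets and an implied cap (Theorem 5.2).

## 4 Net-Load Balancing with Fairness

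### 4.1 Smart Grid Model

We use the model of [1], with $M$ nodes and $T$ intervals. A *cell* is a pair $e=(b,t)$ of a node and an interval. Its *menu* is the finite set of nonnegative curtailment values of its strategies, and contains 0. A *schedule* selects a menu value $v_e$ in each cell. The *load* of node $b$ is $\sum_t v_{bt}$. All data are rational.

| Variable | Meaning |
|---|---|
| $\Gamma_t\ge0$ | Target of interval $t$ |
| $\alpha_bB_b,\ B_b$ | Lower and upper budget of node $b$, with $B_b>0$ |
| $\Gamma$ | Cap on the aggregate curtailment |
| $f_e$ | Cost function of cell $e$ |

Throughout, each $f_e$ is nonnegative, nondecreasing and convex. This includes the linear and quadratic costs of [1]. Only its values on the menu matter, so we interpolate it linearly between them. The cost is *linear* if it is a positive multiple of the total curtailment.

The problem is to minimize $\sum_e f_e(v_e)$ subject to

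$$\sum_b v_{bt}\ge\Gamma_t\quad\forall t,\qquad \sum_t v_{bt}\ge\alpha_bB_b\quad\forall b,\tag{1}$$

$$\sum_t v_{bt}\le B_b\quad\forall b,\qquad \sum_{b,t}v_{bt}\le\Gamma.\tag{2}$$

### 4.2 Approximation Guarantees

Let $a,\beta\ge1$. An *$(a,\beta)$-factor algorithm* runs in polynomial time and, on every feasible instance, returns a schedule that

- costs at most $a\cdot\mathrm{OPT}$,
- satisfies (1) exactly, and
- satisfies (2) with the right-hand sides multiplied by $\beta$.

For rational $\delta\in(0,1]$, an instance is *$\delta$-fine* if every menu value of every node $b$ is at most $\delta B_b$. Values above $B_b$ can be deleted, so $\delta=1$ is the general case.

The cap is *implied* if $\Gamma\ge\sum_bB_b$, as in the experiments of [1]. An instance is *basic* if its cap is implied and all $\alpha_b=0$. It is *on/off* if every menu has at most one nonzero value.

## 5 Net-Load Balancing Algorithms

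### 5.1 Plans

Both algorithms first compute a fractional solution with enough surplus to survive rounding. A *plan* gives each cell two menu values $l_e\le h_e$ and a probability $p_e$ of choosing $h_e$. Its *step* is $d_e=h_e-l_e$, its *mean* is $y_e=l_e+p_ed_e$, and its cost is the expected cost. The *adjacent plan* for given means uses the nearest menu values below and above each $y_e$. It costs $\sum_ef_e(y_e)$.

A *line* is the set of cells of an interval, with demand $\Gamma_t$, or of a node, with demand $\alpha_bB_b$. A plan *secures* a line $L$ of demand $\Lambda$ if, for some $\tau\ge0$,

$$\sum_{e\in L}\bigl(l_e+p_e\min(d_e,\tau)\bigr)\ge\Lambda+\tau.\tag{3}$$

Lemma A.1 rounds a plan so that every secured demand is met and the load of node $b$ grows by at most $\delta B_b$.

### 5.2 Net-Load Balancing with the Smallest Budget Factor

#### 5.2.1 LP Formulation

The variables describe a probability distribution on each menu. Let $V_e$ have the distribution of cell $e$. We require (2) in expectation, and expected cost at most a parameter $Z$. For each line $L$ of demand $\Lambda$, and each choice of menu values $g_e$ with $R=\Lambda-\sum_{e\in L}g_e>0$, we add the knapsack-cover inequality

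$$\sum_{e\in L}\mathbb E\min\bigl((V_e-g_e)^+,R\bigr)\ge R.\tag{4}$$

The *median* of $V_e$ is the largest menu value $g_e$ with $\Pr[V_e\ge g_e]\ge1/2$.

#### 5.2.2 Approximation Algorithm

> **Algorithm 1**
> 1. Find distributions of expected cost at most OPT that satisfy (2) in expectation and satisfy (4) at their own medians.
> 2. Let $y_e$ be the mean of the upper half of the distribution of $V_e$. Form the adjacent plan.
> 3. Decompose the plan into schedules using Lemma A.1.
> 4. Return the cheapest one with total curtailment at most $(2+\delta)\Gamma$.

**Theorem 5.1.** *On $\delta$-fine instances, Algorithm 1 is a $(2+4/\delta,\,2+\delta)$-factor algorithm. If the cost is linear or the cap is implied, it is a $(2,\,2+\delta)$-factor algorithm.*

The proof is in Appendix B.

### 5.3 Trading Budget for Cost

To pay less than twice the optimum, we start from a random schedule that always meets the targets. In each interval we discard outcomes of total probability at most about $1/\beta$, which raises the expected cost by a factor of about $\beta/(\beta-1)$. Each remaining outcome is converted into a plan that stays within $\beta$ times the expected curtailment at all but a constant number of nodes.

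> **Algorithm 2**
> 1. Compute a list of schedules that meet all targets and, on average, nearly respect OPT and the budgets (Lemma C.1).
> 2. In each interval, convert the retained entries of the list into plans that secure the target (Lemma C.2).
> 3. Select one plan per interval by iterative relaxation.
> 4. Apply Lemma A.1 and return the cheapest schedule.

**Theorem 5.2.** *Fix $\beta>2$ and $a>1$ with $1/a+1/\beta<1$. There is a constant $D=D(a,\beta)$ such that, for every $\delta$, Algorithm 2 is an $(a,\,\beta+D\delta)$-factor algorithm on basic $\delta$-fine instances.*

The proof is in Appendix C.

## 6 Lower Bounds and Analysis

### 6.1 Budget Violation

Our instances use intervals whose target can be met in two ways: by one large node, or by all of many small nodes together. Selecting a label uses up part of a large node's budget. If the budget factor is below $2+\delta$, that node must then leave a positive fraction of its intervals to the small nodes.

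The small nodes are arranged in groups. A satisfying labeling keeps all of them within budget and leaves one node per group almost idle. When no good labeling exists, *every* node of some group carries almost twice its budget. One more interval, which any node of that group can serve, then adds the final $\delta$.

**Theorem 6.1.** *Fix $\delta$ and $1\le\beta<2+\delta$. There is $\eta>0$ such that it is NP-hard to distinguish the following cases for basic, $\delta$-fine, on/off instances:*

- *The instance is feasible.*
- *Every schedule that curtails at least $(1-\eta)\Gamma_t$ in each interval gives some node $b$ a load above $\beta B_b$.*

### 6.2 Cost

**Theorem 6.2.** *Fix $\delta$, $\beta\ge2+\delta$ and $1\le a<\frac{\beta-\delta}{\beta-\delta-1}$. Let all cells have cost $f(\gamma)=\gamma$, or let all have cost $f(\gamma)=\gamma^2$. Unless P = NP, there is no $(a,\beta)$-factor algorithm for basic, $\delta$-fine, on/off instances. For some $\eta>0$, this holds even if the algorithm need only reach $(1-\eta)\Gamma_t$ in each interval.*

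Both theorems are proved in Appendix D.

### 6.3 Tightness

**Corollary 6.3.** *Assume P ≠ NP.*

1. *The smallest achievable budget factor on $\delta$-fine instances is $2+\delta$. For linear costs or an implied cap, the smallest cost factor achievable with it is 2.*
2. *An $(a,\beta)$-factor algorithm for basic $\delta$-fine instances exists for some $\delta>0$ if and only if*
$$\beta>2\quad\text{and}\quad\frac1a+\frac1\beta<1.$$

*Proof.* Part 1 combines Theorems 5.1, 6.1 and 6.2. If the conditions of part 2 hold, apply Theorem 5.2 with a slightly smaller $\beta$ and take $\delta$ small. If they fail, then for each $\delta$ either $\beta<2+\delta$ or $a\le\frac{\beta}{\beta-1}<\frac{\beta-\delta}{\beta-\delta-1}$. So Theorem 6.1 or 6.2 applies. ∎

## 7 Conclusions

Once the targets must be met, the guarantee $(2,2)$ of [1] for linear costs becomes $(2,3)$. Neither number can be lowered while keeping the other, unless P = NP. Finer strategies bring the budget factor towards 2, but never to 2.

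These are worst case results for large numbers of nodes and intervals. Our constant $\eta$ is very small and $D$ is large. Two questions remain open. The first is the exact cost factor for fixed $\delta$ and $\beta>2+\delta$. The second is whether cost factor 2 is possible at the threshold when the cost is nonlinear and the cap is not implied.

# Appendix

## A Rounding a Plan

**Lemma A.1.** *Given a plan for a $\delta$-fine instance, one can compute in polynomial time a distribution on polynomially many schedules in which cell $e$ chooses $h_e$ with probability $p_e$ and $l_e$ otherwise. Each of these schedules meets the demand of every secured line and gives node $b$ load at most $\sum_ty_{bt}+\delta B_b$.*

*Proof.* Sort each line by nonincreasing step. Consider the vectors $z\in[0,1]^{MT}$ with

$$\lfloor p(P)\rfloor\le z(P)\le\lceil p(P)\rceil$$

for every prefix $P$ of every line, where $z(P)=\sum_{e\in P}z_e$. The prefixes of intervals form a laminar family, and so do those of nodes. The incidence matrix of a union of two laminar families is totally unimodular. Hence this polytope is integral, and its point $p$ can be written in polynomial time as a convex combination of polynomially many integral points. Each gives a schedule $v_e=l_e+z_ed_e$.

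Let $w_1\ge\dots\ge w_n\ge w_{n+1}=0$ be weights along a sorted line with prefixes $P_1,\dots,P_n$. Then

$$\Bigl|\sum_iw_i(z_i-p_i)\Bigr|=\Bigl|\sum_i(w_i-w_{i+1})\bigl(z(P_i)-p(P_i)\bigr)\Bigr|\le w_1.$$

The weights $d_e$ give the load bound. The weights $\min(d_e,\tau)$ and (3) give $\sum_{e\in L}v_e\ge\Lambda$. ∎

## B Proof of Theorem 5.1

*Runtime.* Scale the costs to integers. A feasible schedule satisfies (4), because $\sum_{e\in L}(v_e-g_e)^+\ge R$. So the linear program is feasible whenever $Z\ge\mathrm{OPT}$.

Run the ellipsoid method. At each candidate, check the explicit constraints and the at most $M+T$ inequalities (4) given by its medians. Stop if all hold, and otherwise cut with a violated one. In polynomial time we either stop or learn that the program is infeasible. Binary search over integers $Z$ therefore completes step 1 with $Z\le\mathrm{OPT}$. The other steps are polynomial by Lemma A.1.

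*Correctness.* Let $g_e$ be the median. The upper half of $V_e$ is the variable $V'_e$ that takes each value $v>g_e$ with probability $2\Pr[V_e=v]$, and takes $g_e$ otherwise. Since $\Pr[V_e>g_e]<1/2\le\Pr[V_e\ge g_e]$, it is well defined and $\Pr[V'_e=v]\le2\Pr[V_e=v]$ for every $v$. For $y_e=\mathbb EV'_e$, Jensen's inequality gives

$$y_e\le2\,\mathbb EV_e,\qquad f_e(y_e)\le\mathbb Ef_e(V'_e)\le2\,\mathbb Ef_e(V_e).\tag{5}$$

We claim that the adjacent plan secures every line $L$. Note that $l_e\ge g_e$, and put $R=\Lambda-\sum_{e\in L}g_e$. If $R\le0$, take $\tau=0$.

Otherwise, let $\varphi_e$ interpolate $\min(v-g_e,R)$ linearly between the menu values $v\ge g_e$. It is concave, so

$$l_e-g_e+p_e\min(d_e,R)\ \ge\ \varphi_e(y_e)\ \ge\ \mathbb E\varphi_e(V'_e)\ =\ 2\,\mathbb E\min\bigl((V_e-g_e)^+,R\bigr).$$

Summing over $L$ and using (4) gives (3) with $\tau=R$.

*Approximation Guarantee.* By Lemma A.1 and (5), every schedule of the decomposition satisfies (1) and has loads at most $(2+\delta)B_b$. The expected cost is at most $2\,\mathrm{OPT}$, and the expected total curtailment is at most $2\Gamma$.

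The cheapest schedule thus costs at most $2\,\mathrm{OPT}$. Its total is at most $(2+\delta)\Gamma$ if the cap is implied, and at most $2\Gamma$ if the cost is linear.

In general, by Markov's inequality, the total exceeds $(2+\delta)\Gamma$ with probability less than $2/(2+\delta)$. The cost exceeds $(2+4/\delta)\mathrm{OPT}$ with probability less than $\delta/(2+\delta)$. Some schedule avoids both events. ∎

## C Proof of Theorem 5.2

Choose a rational $\lambda$ with $2<\lambda<\beta$ and $\lambda/(\lambda-1)<a$. Choose a rational $\epsilon\in(0,1/4]$ so small that $\rho=1-1/\lambda-4\epsilon$ satisfies

$$\rho\ge1/\lambda,\qquad(1+4\epsilon)(1+\epsilon)/\rho\le a,\qquad(\lambda+\epsilon)(1+\epsilon)\le\beta.\tag{6}$$

### C.1 A List of Schedules

**Lemma C.1.** *In polynomial time one can find a list of schedules, each meeting all targets, with average cost at most $(1+\epsilon)\mathrm{OPT}$ and average loads at most $(1+\epsilon)B_b$.*

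*Proof.* Scale the costs to integers and fix a small rational $\kappa>0$. Given a guess $Z\ge\mathrm{OPT}$, use only values of cost at most $Z$. Let $\psi_0$ be the cost of a schedule divided by $Z$, with $\psi_0=0$ if $Z=0$. Let $\psi_b$ be the load of $b$ divided by $B_b$. All these quantities lie in $[0,W]$, where $W=MT$.

Start with weights $\omega_0=\dots=\omega_M=1$. In each round, find a schedule that meets all targets and has $\sum_j\omega_j\psi_j\le(1+\kappa)\sum_j\omega_j$. An optimal schedule has all $\psi_j\le1$, so a $(1+\kappa)$-approximate minimizer suffices. The minimization splits into one multiple-choice covering knapsack per interval. Each has the standard approximation scheme: guess the largest price used, round the prices, and run a dynamic program over the total price. After the round, multiply each $\omega_j$ by $1+\kappa\psi_j/W$.

Let $\bar\psi_j$ be the average over $n$ rounds. Then

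$$(1+\kappa)^{n\bar\psi_j/W}\le\omega_j\le(M+1)\,e^{n\kappa(1+\kappa)/W}.$$

For $n=\lceil W\ln(M+1)/\kappa^2\rceil$, this gives $\bar\psi_j\le\kappa(1+2\kappa)/\ln(1+\kappa)=1+O(\kappa)$. Try $Z=0$ and then successive powers of $1+\kappa$, and keep the first list satisfying this bound. Its guess is at most $(1+\kappa)\mathrm{OPT}$. Taking $\kappa$ small proves the lemma. ∎

### C.2 Plans for One Interval

Fix an interval $t$. Let $(V_b)_b$ be its values in a uniformly random entry of the list, and let $C=\sum_b\mathbb Ef_b(V_b)$.

**Lemma C.2.** *There is a constant $D_0=D_0(\lambda,\epsilon)$ for which the following can be computed in polynomial time: an event $\mathcal G$ of probability at least $\rho$ and, for each outcome in $\mathcal G$, a plan securing the interval and a vector $s\ge0$, such that*

1. *$s$ has at most $D_0$ nonzero entries, and $s_b\le\delta B_b$;*
2. *the means of the plan satisfy $y_b-s_b+\mathbb E[s_b\mid\mathcal G]\le(\lambda+\epsilon)\mathbb EV_b$;*
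3. *the expected cost of the plan, given $\mathcal G$, is at most $(1+4\epsilon)C/\rho$.*

*Proof.* Let $g_b$ be the largest menu value with $\Pr[V_b\ge g_b]\ge1/\lambda$. Split $V_b$ into $A_b=\min(V_b,g_b)$ and the excess $X_b=V_b-A_b$. Then

$$\Pr[X_b>0]<1/\lambda,\qquad g_b\le\lambda\,\mathbb EA_b,\qquad f_b(g_b)\le\lambda\,\mathbb Ef_b(V_b).\tag{7}$$

Put $K=2/\epsilon^4$. Let $\tau\ge0$ be the least number with $\sum_b\Pr[X_b>\tau]\le K$. Define a fixed set $H_0$ and a random set $H$ by

$$H_0=\{b:\Pr[X_b>\tau]>\epsilon^2\ \text{ or }\ \mathbb Ef_b(V_b)>\epsilon C/\lambda\},\qquad H=H_0\cup\{b:X_b>\tau\}.$$

We have $|H_0|\le K/\epsilon^2+\lambda/\epsilon$. With $D_0=K/\epsilon^2+\lambda/\epsilon+K/\epsilon$, Markov's inequality gives $\Pr[|H|>D_0]\le\epsilon$.

We keep the excess on $H$ and replace it elsewhere. Define

$$s_b=X_b\mathbf 1_{b\in H},\qquad U_b=A_b+s_b,\qquad w_b=\mathbb E[X_b\mathbf 1_{b\notin H}],\qquad Q=\sum_{b\notin H}X_b,\qquad\bar Q=\mathbb EQ=\sum_bw_b.$$

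Each $U_b$ is a menu value, $U_b\le V_b$, and $\sum_bU_b\ge\Gamma_t-Q$.

In each case below, $\mathcal G$ includes the condition $|H|\le D_0$, which gives property 1. We will construct plans with

$$y_b-s_b\le g_b+\lambda w_b+\epsilon\,\mathbb EV_b,\qquad\mathbb E[\text{cost}\cdot\mathbf 1_{\mathcal G}]\le(1+4\epsilon)C.\tag{8}$$

The second inequality gives property 3. The first gives property 2, because $\mathbb E[s_b\mid\mathcal G]\le\lambda\mathbb Es_b$ by (6), and $g_b+\lambda w_b+\lambda\mathbb Es_b\le\lambda\mathbb EV_b$ by (7).

**Case 0: $\tau=0$.** Here $Q=0$. Let $\mathcal G=\{|H|\le D_0\}$ and use the values $U_b$. Then (3) and (8) hold.

**Case 1: $\tau>0$ and $\bar Q\ge\tau/\epsilon$.** We replace the missing excess by a multiple of its mean. Put $\theta=(Q+\tau)/((1-\epsilon)\bar Q)$, and let $\mathcal G$ be the event

$$|H|\le D_0,\qquad\sum_{b\in H}w_b\le\epsilon\bar Q,\qquad\theta\le\lambda.$$

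Since $w_b=0$ on $H_0$, we have $\mathbb E\sum_{b\in H}w_b\le\epsilon^2\bar Q$. So the second condition fails with probability at most $\epsilon$. If the third fails, then $Q>\lambda(1-2\epsilon)\bar Q$, which has probability at most $1/(\lambda(1-2\epsilon))\le1/\lambda+2\epsilon$. Hence $\Pr[\mathcal G]\ge\rho$.

Fix an outcome in $\mathcal G$. Set $y_b=U_b$ on $H$ and $y_b=A_b+\theta w_b$ elsewhere. Then

$$\sum_by_b\ge\Gamma_t-Q+\theta(1-\epsilon)\bar Q=\Gamma_t+\tau.$$

Let $X'_b$ take each positive value of the random variable $X_b\mathbf 1_{b\notin H}$ with $\theta$ times its probability, and take 0 otherwise. This is a distribution by (7) and $\theta\le\lambda$. The variable $g_b+X'_b$ has mean $g_b+\theta w_b$ and takes menu values in $[g_b,g_b+\tau]$. So for $b\notin H$, some menu value in that range is at least $y_b$. In particular, if $y_b\ge g_b$, its adjacent step is at most $\tau$.

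Put $\Delta_b=\mathbb E[f_b(V_b)-f_b(U_b)]\ge0$ and $\Delta=\sum_b\Delta_b\le C$. For $b\notin H$, convexity gives

$$f_b(y_b)-f_b(A_b)\le f_b(g_b+\theta w_b)-f_b(g_b)\le\mathbb Ef_b(g_b+X'_b)-f_b(g_b)=\theta\Delta_b.$$

Large steps can remain only where $y_b<g_b$ and $y_b$ is not a menu value. While there are two such cells, move curtailment between them until one reaches a menu value. The cost is linear along this move, so choose the direction that does not increase it. If one such cell remains, raise it to the next menu value. It lies outside $H_0$, so this costs at most $f_b(g_b)\le\epsilon C$ by (7). All changed cells stay at or below $g_b$.

All steps of the adjacent plan are now at most $\tau$, so (3) holds. The first part of (8) holds because $\theta\le\lambda$. Finally, $\mathbb E\theta\le(1+\epsilon)/(1-\epsilon)\le1+3\epsilon$, so

$$\mathbb E[\text{cost}\cdot\mathbf 1_{\mathcal G}]\le(C-\Delta)+(1+3\epsilon)\Delta+\epsilon C\le(1+4\epsilon)C.$$

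**Case 2: $\tau>0$ and $\bar Q<\tau/\epsilon$.** We replace the missing excess by larger values taken with small probability. Put $r_b=\Pr[X_b\ge\tau]$ and $r=\sum_br_b$. Minimality of $\tau$ gives $r>K$. Let $\mathcal G$ be the event

$$|H|\le D_0,\qquad Q\le\tau/\epsilon^2,\qquad\sum_{b:X_b=0}r_b\ge\epsilon r.$$

The second condition fails with probability at most $\epsilon$. By (7), $\mathbb E\sum_{b:X_b>0}r_b\le r/\lambda$. So the third fails with probability at most $1/(\lambda(1-\epsilon))\le1/\lambda+2\epsilon$. Again $\Pr[\mathcal G]\ge\rho$.

Set $l_b=U_b$ in every cell. If $X_b=0$ and $r_b>0$, let $h_b$ be the least menu value that is at least $g_b+\tau$, and set $p_b=\epsilon r_b$. Such a cell has step at least $\tau$. In the other cells set $h_b=l_b$. The left side of (3) is at least

$$\Gamma_t-Q+\epsilon^2r\tau\ge\Gamma_t+\tau/\epsilon^2\ge\Gamma_t+\tau.$$

In a cell with positive step, $\Pr[V_b\ge h_b]=r_b$. Hence $p_bh_b\le\epsilon\,\mathbb EV_b$ and $p_bf_b(h_b)\le\epsilon\,\mathbb Ef_b(V_b)$. This proves (8). ∎

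### C.3 Selecting the Plans

Form a linear program with one nonnegative variable for each plan of each interval. The variables of an interval sum to 1. For each node $b$, the weighted sum of the entries $s_b$ must be at most $\sum_t\mathbb E[s_{bt}\mid\mathcal G_t]$. Minimize the cost. The conditional distributions are feasible, so the optimum is at most $a\cdot\mathrm{OPT}$ by Lemmas C.1 and C.2 and (6).

Take an optimal vertex and fix its integral variables. Suppose $F>0$ variables are fractional. They are determined by $F$ tight constraints, of which at most $F/2$ are interval equations. So at least $F/2$ node constraints involve them. Each variable occurs in at most $D_0$ node constraints. Hence one of these constraints contains at most $2D_0$ fractional variables. Delete it and repeat.

The cost never increases, and at the end each deleted constraint is exceeded by at most $2D_0\delta B_b$. By property 2, the selected plans satisfy

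$$\sum_ty_{bt}\le(\lambda+\epsilon)(1+\epsilon)B_b+2D_0\delta B_b\le(\beta+2D_0\delta)B_b.$$

Lemma A.1 now gives the theorem with $D=2D_0+1$. The lower budgets and the relaxed cap hold because the instance is basic. ∎

## D Proofs of Theorems 6.1 and 6.2

The auxiliary notation of this appendix is independent of the previous ones.

### D.1 Label Cover and Parameters

A Label Cover instance is a bipartite graph $(U,W,E)$ with a map $\pi_e:[m]\to[m']$ on each edge. A labeling $\sigma$ satisfies $e=(u,w)$ if $\pi_e(\sigma(u))=\sigma(w)$. We use the following form of the PCP and parallel repetition theorems [14, 15, 17].

> For every $s>0$ there are constants $m,m',d$ such that it is NP-hard to distinguish instances in which some labeling satisfies all edges (YES) from instances in which none satisfies more than a fraction $s$ (NO). All degrees are at most $d$, and all vertices of $U$ have the same positive degree.

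Duplicating labels lets us increase $m$ freely.

Each reduction will specify a rational $\lambda\ge2$ with $\lambda+\delta>\beta$, and a number $\theta\in(0,1]$. Put $p=1/\lambda$. Choose an integer $k\ge4$ so large that

$$B_0:=1+9\lambda/k\quad\text{satisfies}\quad\lambda(1-1/k)+\delta>\beta B_0.\tag{9}$$

Put $\ell=1+2k^2/\theta$ and take $s<\theta^k/(k^2\ell^2)$. Choose a positive integer $q$ with $pq$ integral. Let $\Omega=[q]^m$, with $m$ so large that $|\Omega|\ge4\lambda/(\theta\delta)$. All these quantities are constants.

For $x\in\Omega$ and a label $c\in[m]$, let $\xi_c(x)=1$ if $x_c\le pq$, and $\xi_c(x)=0$ otherwise. Under the uniform measure these bits are independent with mean $p$. Call $S\subseteq\Omega$ *dense* if $|S|\ge\theta|\Omega|$, and write $S[c]=\{x\in S:\xi_c(x)=0\}$.

**Lemma D.1.** *Every dense $S$ has a list $L(S)$ of at most $2k^2/\theta$ labels with the following properties. If $c\notin L(S)$, then $|S[c]|\ge|S|/4$. If also $c'\notin L(S)$ and $c'\ne c$, then $\xi_{c'}=1$ on at most a fraction $p+8/k$ of $S[c]$.*

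*Proof.* For $I\subseteq[m]$ of size 1 or 2, let $\zeta_I=\prod_{c\in I}(\xi_c-p)$. These functions are orthogonal and have norm at most 1. Bessel's inequality, applied to $\mathbf 1_S|\Omega|/|S|$, gives $\sum_I(\mathbb E_S\zeta_I)^2\le1/\theta$. Let $L(S)$ be the union of the at most $k^2/\theta$ sets $I$ with $|\mathbb E_S\zeta_I|>1/k$.

For distinct $c,c'$ outside the list, we have $\Pr_S[\xi_c=0]\ge1-p-1/k\ge1/4$ and

$$\mathbb E_S[(1-\xi_c)(\xi_{c'}-p)]=(1-p)\,\mathbb E_S\zeta_{\{c'\}}-\mathbb E_S\zeta_{\{c,c'\}}\le2/k.$$

Dividing by $\Pr_S[\xi_c=0]$ proves the lemma. ∎

### D.2 The Common Construction

A node *offers* $\gamma$ in an interval if its menu there is $\{0,\gamma\}$. All unspecified menus are $\{0\}$. We set $\alpha_b=0$ and $\Gamma=\sum_bB_b$.

**Blocks.** Each $u\in U$ owns between 1 and $m$ blocks. A block $z$ has a set $A_z\subseteq[m]$ of size at most 1, a *hub* node, and a *code interval* $(z,x)$ for each $x\in\Omega$. Each reduction will specify the blocks and the hub budgets.

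**Tests.** A test consists of a vertex $w\in W$ and $k$ triples $(e_i,z_i,S_i)$, with repetitions allowed. Here $e_i=(u_i,w)$ is an edge, $z_i$ is a block of $u_i$, and $S_i$ is dense. With $L_i=A_{z_i}\cup L(S_i)$, we require the sets $\pi_{e_i}(L_i)$ to be pairwise disjoint. The instance includes every such test.

**Test nodes.** A test has one node of budget $B_0$ for each tuple $(c_1,\dots,c_k)$ with $\pi_{e_1}(c_1)=\dots=\pi_{e_k}(c_k)$. Position $i$ is *live* at this node if $c_i\notin L_i$. By disjointness, at least $k-1$ positions are live.

Each live position divides an amount $\lambda/k$ equally among the intervals $(z_i,x)$ with $x\in S_i[c_i]$. The node's offer in a code interval is the sum of these shares. By Lemma D.1, it is at most $4\lambda/(\theta|\Omega|)\le\delta$.

**Trigger intervals.** Each test has an interval of target $\delta$, in which each of its nodes offers $\delta$. Thus all offers of test nodes are at most $\delta B_0$.

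**Code targets.** The target of a code interval is the sum of all offers of test nodes in it. The hub of its block offers $G$, a common positive number at least as large as every code target.

A schedule *exports* a code interval if the hub is off in it. An exported interval meets its target only if all its test offers are on.

**Size and tolerance.** Each $w$ has a constant number of tests, so the construction is polynomial. Degrees are bounded, so the code targets are bounded by a constant. Every positive test offer in a code interval is at least $\lambda/(k|\Omega|)$. In all other intervals, including those added below, each offer equals the target. Hence there is a constant $\eta>0$ such that reaching $(1-\eta)\Gamma_t$ implies reaching $\Gamma_t$. It therefore suffices to consider schedules that meet every target in full.

### D.3 Completeness and Soundness

**Lemma D.2.** *Let $\sigma$ satisfy all edges. For each block $z$ with owner $u$, export $(z,x)$ exactly when $\sigma(u)\in A_z$ or $\xi_{\sigma(u)}(x)=1$. Serve the other code intervals by their hubs alone. Then all code and trigger targets can be met with every test node within budget.*

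*Proof.* Fix a test and put $\sigma_i=\sigma(u_i)$. The tuple $(\sigma_1,\dots,\sigma_k)$ is one of its nodes. Let that node alone serve the trigger interval.

Consider any node $(c_1,\dots,c_k)$ of the test. At most one position has $\sigma_i\in L_i$, and it contributes at most $\lambda/k$ to the load. At every other live position, $(z_i,x)$ is exported exactly when $\xi_{\sigma_i}(x)=1$. If $c_i=\sigma_i$, the position contributes nothing. Otherwise it contributes at most $(\lambda/k)(p+8/k)$, by Lemma D.1.

So the load from code intervals is at most $\lambda/k+1+8\lambda/k=B_0$. The node that serves the trigger interval has total load at most $\lambda/k+\delta\le B_0$. ∎

Given a schedule, call $u$ *active* if it owns a block $z_u$ for which $S_u=\{x:(z_u,x)\text{ is exported}\}$ is dense.

**Lemma D.3.** *In a NO instance, suppose a schedule meets all targets and at least $\theta|U|$ vertices are active. Then some test node has load above $\beta B_0$.*

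*Proof.* Put $L_u=A_{z_u}\cup L(S_u)$ for active $u$, and $L_u=\emptyset$ otherwise. Then $|L_u|\le\ell$.

Pick $w$ with probability proportional to its degree. Then pick $k$ independent uniform edges $e_i=(u_i,w)$ at $w$. Each $u_i$ is uniform in $U$. By Jensen's inequality, all of them are active with probability at least $\theta^k$.

For $i\ne j$, let $\nu$ be the probability that $\pi_{e_i}(L_{u_i})$ meets $\pi_{e_j}(L_{u_j})$. Consider the following random labeling. Each $u$ takes a uniform label from $L_u$. Each $w$ picks a uniform incident edge and projects an independent uniform label from the list at its other end. Empty lists give arbitrary labels. This labeling satisfies an expected fraction at least $\nu/\ell^2$ of the edges, so $\nu\le\ell^2s$.

Since $k^2\ell^2s<\theta^k$, there is a choice in which all $u_i$ are active and the projected lists are pairwise disjoint. The triples $(e_i,z_{u_i},S_{u_i})$ then form a test.

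Every code interval in which a node of this test makes an offer is exported. So each of its nodes has load at least $(k-1)\lambda/k$ from code intervals. One of them must also serve the trigger interval. Its load exceeds $\beta B_0$ by (9). ∎

### D.4 Proof of Theorem 6.1

Take $\lambda=2$ and $\theta=1-(\beta-\delta)/2\in(0,1]$. Give each $u$ a block $(u,c)$ for every label $c$, with $A_{(u,c)}=\{c\}$. Every hub has budget $B=G|\Omega|/2$.

Add a *selector interval* for each $u$, with target $\delta B$, in which each hub of $u$ offers $\delta B$. The instance is $\delta$-fine because $|\Omega|\ge2/\delta$.

*YES case.* Use the schedule of Lemma D.2. The hub of $(u,\sigma(u))$ exports all its code intervals. Let it serve the selector interval, so its load is $\delta B$. Every other hub exports exactly half of its code intervals and has load $B$. The instance is feasible.

*NO case.* Suppose a schedule meets all targets with every load at most $\beta$ times the budget. For each $u$, some hub is on in the selector interval. That hub can be on in at most

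$$(\beta-\delta)B/G=(1-\theta)|\Omega|$$

code intervals. Hence every $u$ is active, which contradicts Lemma D.3. ∎

### D.5 Proof of Theorem 6.2

Choose a rational $\lambda>\beta-\delta\ge2$ with $a<\lambda/(\lambda-1)=1/(1-p)$. Choose $\theta>0$ with

$$a(1-p+\theta)<1-2\theta.\tag{10}$$

Give each $u$ a single block $z$, with $A_z=\emptyset$ and hub budget $G|\Omega|$. The instance is $\delta$-fine, and no hub can exceed its budget.

Let $n=|U||\Omega|$ be the number of code intervals. Choose $G$ so large that all offers of test nodes together cost at most $\theta nf(G)$. A polynomially bounded $G$ suffices for both $f(\gamma)=\gamma$ and $f(\gamma)=\gamma^2$.

*YES case.* The schedule of Lemma D.2 is feasible and uses hubs in $(1-p)n$ intervals. Thus $\mathrm{OPT}\le(1-p+\theta)nf(G)$.

*NO case.* Suppose a schedule meets all targets with every load at most $\beta$ times the budget. By Lemma D.3, fewer than $\theta|U|$ vertices are active. Each other vertex exports fewer than $\theta|\Omega|$ intervals. So at most $2\theta n$ code intervals are exported, and the cost is at least $(1-2\theta)nf(G)$.

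By (10), running an $(a,\beta)$-factor algorithm and checking its output would distinguish the two cases. ∎
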